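\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\LCB}{\widehat{LCB}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{On a Uniformly Near-Optimal Lower Confidence Band\\ for the Optimal Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower confidence band (LCB) for the optimal welfare can be obtained by inverting a test of moment inequalities, and different tests give bands that cannot be ranked. We show that, for independent Gaussian welfare estimates, this ambiguity is worth only a constant factor in the sample size. We construct a single test with the following property. If any valid test that treats the inequalities symmetrically has nontrivial power against an alternative, then ours has high power against it with a constant multiple of the data. The constant depends neither on the alternative nor on the number $K$ of inequalities, and the competing test may be designed for that alternative. The corresponding LCB has a similar guarantee, and it covers in finite samples without normality. In contrast, the maximum and quasi-likelihood-ratio tests can require of order $K^{1/3}/\log K$ times as many observations as ours.
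\end{abstract}

\noindent\texttt{Keywords:} Optimal welfare, lower confidence band, moment inequalities, power envelope, redundant inequalities, total positivity\\
\noindent\texttt{JEL Numbers:} C12, C14, C44

\section{Introduction}

Before paying for the design of a treatment rule, a decision-maker (DM) may want evidence that some rule performs well. A lower confidence band (LCB) for the optimal welfare supplies such evidence. Ponomarev and Semenova (2024), henceforth PS, show that the best policy need not be the best source of this evidence, because the welfare of a slightly worse policy may be estimated much more precisely. They therefore treat every candidate policy as a moment inequality and invert the maximum or the quasi-likelihood-ratio (QLR) test.

This leaves the choice of test open. As PS point out, both tests are admissible and neither band is always tighter. The same difficulty runs through the literature on moment inequalities. The maximum test is suited to a few large violations, the QLR test to many small ones, and slack inequalities hurt both. Two questions follow. How tight can a valid band be at a given data-generating process (DGP)? Can one band be that tight at every DGP?

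We answer both questions, up to a constant factor in the sample size, when the estimates are independent and Gaussian. This case includes experiments with many arms. It also includes the test of zero welfare gain that motivates PS, taken over all $2^K$ treatment rules on $K$ covariate cells. Our benchmark is the most powerful valid test that knows the true standardized welfare levels but does not know which policy has which level.

Our first contribution is to characterize this benchmark by an explicit trade-off between welfare and precision. The trade-off ranges over lotteries on the policies whose weights are smooth functions of the unknown welfare levels. The DM may be unable to implement such a lottery, yet she can test the inequality it implies. We show that when none of these redundant inequalities is detectably violated, and there is no excess of large welfare levels, every symmetric test with a small fixed fraction of the data has almost trivial power.

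Our second contribution is a test that attains the benchmark at every DGP, with a constant that is free of $K$. Its main component is the largest eigenvalue of a matrix built from split-sample $t$-statistics. Inverting it gives an LCB that is valid in finite samples for all sub-Gaussian errors. None of the three bands in PS attains the benchmark: at some DGPs they require polynomially many times more data. We also give a version for the size of the welfare gain over an unrestricted policy class, which loses a factor $\log K$.

The constants are large, and we do not offer the critical values for use in applications. For general correlated estimates, such as those of nested policies, the guarantee deteriorates with the condition number of the correlation matrix.

\medskip\noindent\textbf{Related Literature}\,
Inference on the optimal welfare is studied by Luedtke and van der Laan (2016), PS, Whitehouse et al.\ (2025) and Namkoong (2026), among others. Tests that adapt to slack inequalities include those of Andrews and Soares (2010), Romano, Shaikh and Wolf (2014) and Cox and Shi (2023). The optimality results known to us concern admissibility (Canay and Shaikh, 2017), power averaged over one chosen weighting (Elliott, M\"uller and Watson, 2015), or worst-case separation in one chosen norm (Blanchard, Carpentier and Gutzeit, 2018; Chernozhukov, Chetverikov and Kato, 2019). Our comparison holds at each alternative separately.

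For a point null, Donoho and Jin (2004) and Cai and Wu (2014) attain the detection boundary over families of sparse mixtures, and Kock and Preinerstorfer (2023) construct a test that is consistent whenever some $p$-norm test is. In our problem the null has $K$ unknown slackness parameters, and the competitor is any symmetric test. Comparison with a symmetric oracle goes back to Robbins (1951). Acharya et al.\ (2011) use it for discrete two-sample testing, with a polynomial loss in the sample size.

Several of our tools have precedents. Hermite estimators and moment matching appear in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2020). Lindsay (1989) applies moment matrices to mixtures, and Lasserre (2011) bounds the support of a measure through their eigenvalues. Han and Niles-Weed (2024) prove dimension-free comparisons between randomly permuted and i.i.d.\ samples; Lemma \ref{lem:perm} is a variant of their result.

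Section \ref{sec:setup} describes the model and the benchmark. Section \ref{sec:main} states the main results. Section \ref{sec:cost} evaluates the existing tests, and Section \ref{sec:gain} treats unrestricted policy classes. Concluding comments are in Section \ref{sec:concl} and proofs are in the appendices.

\section{Setup}\label{sec:setup}

\subsection{Policies and Welfare Estimates}

The DM considers $K$ policies with welfare levels $W=(W_1,\dots,W_K)$ and wants an LCB for $W^*=\max_jW_j$. A sample of size $N$ is split into five folds. Fold $k$ yields the estimates
\[
\widehat W_{jk}=W_j+s_j\xi_{jk},\qquad s_j=\sigma_j\sqrt{5/N},
\]
where the scales $\sigma_j>0$ are known.

\begin{assumption}[Sub-Gaussian Errors]\label{ass:sub}
The errors $\xi_{jk}$ are mutually independent, are identically distributed over $k$ for each $j$, and satisfy $\E e^{t\xi_{jk}}\le e^{t^2/2}$ for all $t\in\R$.
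\end{assumption}

\begin{assumption}[Gaussian Errors]\label{ass:gauss}
The errors $\xi_{jk}$ are i.i.d.\ $\mathcal N(0,1)$.
\end{assumption}

We prove coverage under Assumption \ref{ass:sub}. By Hoeffding's lemma, it holds for averages of bounded outcomes in separate experimental arms. We study power under Assumption \ref{ass:gauss}, which is the limit experiment of PS with a diagonal covariance matrix. In that experiment the folds can be generated from the full-sample estimates by adding independent noise.

The model also covers a stratified experiment with a discrete covariate. Let $W_j$ be the known population share of cell $j$ times its average treatment effect. The optimal welfare gain over all treatment rules is then $\sum_j(W_j)_+$, and it is zero exactly when $W^*\le0$.

\subsection{Criterion for Ranking Tests and Bands}

LCBs for $W^*$ correspond to tests of
\[
H_\theta:\quad W_j\le\theta\ \text{ for all }j.
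\]
Write $\mu_j=(W_j-\theta)/s_j$. A competitor with sample size $N'$ observes a vector of $t$-statistics distributed as $\delta\mu+Z$, where $\delta=\sqrt{5N'/N}$ and $Z\sim\mathcal N(0,I_K)$. A test $\phi:\R^K\to[0,1]$ has \emph{level} $\alpha$ if $\E\phi(\nu+Z)\le\alpha$ for all $\nu\le0$. It is \emph{symmetric} if permuting its arguments leaves it unchanged. A band $LCB'$ is a \emph{symmetric competitor} if, for every $\theta$, some symmetric level-$\alpha$ test of $H_\theta$ rejects whenever $LCB'>\theta$.

The maximum, QLR and moment-selection tests are all symmetric in this model. When the $\sigma_j$ are equal, every valid LCB that ignores the order of the policies is a symmetric competitor. Nothing else is required of a competitor. In particular, it may be chosen with knowledge of the unordered list $\mu_1,\dots,\mu_K$.

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $x_\pm=\max(\pm x,0)$. The letter $C$ denotes a numerical constant that may change between occurrences.

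\section{Uniform Dominance}\label{sec:main}

\subsection{The Test and the Lower Confidence Band}

Let $H_k$ be the Hermite polynomials, normalized so that $\E H_k(u+\xi)=u^k$ for $\xi\sim\mathcal N(0,1)$. Fix $\rho=1/200$ and define
\[
h(x)=\Big(\rho^{k/2}H_k(x)/\sqrt{k!}\Big)_{k\ge0}\in\ell_2 .
\]
With $X_{jk}=(\widehat W_{jk}-\theta)/s_j$, set
\begin{align}
\widehat\Lambda(\theta)&=\sup_{\|a\|\le1}\ \sum_{j=1}^K\Phi(X_{j1})\,X_{j2}\,\langle a,h(X_{j3})\rangle\,\langle a,h(X_{j4})\rangle,\label{eq:lam}\\
\widehat R(\theta)&=\sum_{j=1}^K\Phi(X_{j1})e^{X_{j1}^2/8},\qquad
\widehat n(\theta)=1+\sum_{j=1}^Ke^{-\rho(X_{j5})_-^2}.\nonumber
\end{align}
The test statistic is
\[
T(\theta)=\frac{\widehat\Lambda(\theta)}{\sqrt{\widehat n(\theta)}}+\frac{\widehat R(\theta)}{\widehat n(\theta)} .
\]
The inner products $\langle h(x),h(x')\rangle$ are given in closed form by Mehler's formula, so \eqref{eq:lam} is an eigenvalue problem of dimension at most $2K$.

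For fixed $a$, the sum in \eqref{eq:lam} has expectation
\begin{equation}\label{eq:lottery}
\sum_j\lambda_j(W_j-\theta),\qquad
\lambda_j=s_j^{-1}\,\E\Phi(X_{j1})\,\big(\E\langle a,h(X_{j3})\rangle\big)^2\ge0 .
\end{equation}
It therefore tests whether a lottery with weights proportional to $\lambda_j$ has welfare above $\theta$. The estimated weights may be negative, but their expectations are nonnegative whatever the error distribution. The term $\widehat R$ responds to large $t$-statistics, and $\widehat n$ is a soft count of the inequalities that are not clearly slack.

\begin{proposition}[Finite-Sample Coverage]\label{prop:valid}
Let $\ell=1+\log(\max_j\sigma_j/\min_j\sigma_j)$. There is a numerical constant $C_0\ge1$ such that, under Assumption \ref{ass:sub}:
\begin{enumerate}
\item The test that rejects $H_\theta$ when $T(\theta)>C_0/\alpha$ has level $\alpha$.
\item The band $\LCB=\sup\{\theta:T(\theta)>C_0\ell/\alpha\}$ satisfies $P(\LCB\le W^*)\ge1-\alpha$.
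\end{enumerate}
\end{proposition}

\subsection{The Attainable Power}

For $a\in\ell_2$, let $q_a(u)=\sum_ka_k\rho^{k/2}u^k/\sqrt{k!}$. Define the population quantities
\[
\Lambda=\sup_{\|a\|\le1}\sum_j\Phi(\mu_j/\sqrt2)\,q_a(\mu_j)^2\mu_j,\qquad
R=\sum_{j:\,\mu_j>0}e^{\mu_j^2/16},\qquad
n=1+\sum_je^{-\rho(\mu_j)_-^2/2},
\]
and the index
\[
\Gamma(\mu)=\Lambda/\sqrt n+R/n .
\]
Its first term expresses the trade-off between welfare and precision. A lottery has higher welfare when $q_a$ separates good policies from bad ones sharply. Sharp separation requires large coefficients $a$, which make the estimate noisy.

\begin{proposition}[Power Envelope]\label{prop:env}
Under Assumption \ref{ass:gauss}, for all $K$, $W$, $\theta$, $N$, $N'$ and $\sigma_1,\dots,\sigma_K$:
\begin{enumerate}
\item For $c>0$ and $\beta\in(0,1)$, if $\Gamma(\mu)\ge C(1+c)/\beta^3$ then $P(T(\theta)>c)\ge1-\beta$.
\item Every level-$\alpha$ test $\phi$ satisfies
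\[
\frac1{K!}\sum_{\pi}\E\,\phi(\delta\,\pi\mu+Z)\ \le\ \alpha+C\big(1+\Gamma(\mu)\big)^{3/2}\sqrt{N'/N},
\]
where $\pi\mu$ ranges over the permutations of $\mu$.
\end{enumerate}
\end{proposition}

For a symmetric test, the left side in part 2 is its power at the true DGP. The proof of part 2 has three ingredients. By total positivity, the function that best separates the distribution of the $\mu_j$ from the null is the excess welfare of a lottery. By a factorization of entire functions, the weights of this lottery can be written through squares $q_a^2$ with controlled coefficients. Finally, once most of the very slack inequalities are set aside, a random permutation of the others is indistinguishable from an i.i.d.\ sample.

\subsection{Dominance at Every DGP}

The two parts of Proposition \ref{prop:env} combine into our main result.

\begin{proposition}[Uniform Dominance]\label{prop:main}
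Let $\alpha,\beta,\epsilon\in(0,1)$ and $C_*=C\alpha^{-3}\beta^{-9}\epsilon^{-2}$. Under Assumption \ref{ass:gauss}, for all $K$, $W$ and $\sigma_1,\dots,\sigma_K$:
\begin{enumerate}
\item Suppose some symmetric level-$\alpha$ test with sample size $N'$ rejects $H_\theta$ with probability above $\alpha+\epsilon$. If $N\ge C_*N'$, the test of Proposition \ref{prop:valid} rejects $H_\theta$ with probability at least $1-\beta$.
\item If $N\ge C_*\ell^3N'$, every symmetric competitor with sample size $N'$ satisfies
\[
P\big(\LCB\ge LCB'\big)\ge1-\alpha-\beta-\epsilon .
\]
\end{enumerate}
\end{proposition}

Three features of this result deserve comment. First, the procedure is fixed while the competitor may change with the DGP. The DM does not need to guess whether the violations are sparse or dense, or how slack the remaining inequalities are. Second, a competitor is allowed to exceed $W^*$ with probability $\alpha$, which accounts for the term $\alpha$ in part 2. Third, the result is compatible with the admissibility of the maximum and QLR tests. Admissibility rules out a uniform improvement at the same sample size, but it does not limit how much data a test wastes at other DGPs.

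\begin{remark}[The role of symmetry]
Suppose $k$ of the $\mu_j$ equal $t>0$ and the rest equal zero. Then $\Lambda=k\Phi(t/\sqrt2)te^{\rho t^2}$ and $n=K+1$, so $\Gamma$ becomes large when $t^2$ is of order $\log(1+K/k^2)$. This is the familiar sparse detection rate. For $k=1$, a test that is told which inequality fails needs only $t^2$ of order one. By Proposition \ref{prop:env}, no single test matches all such tests up to a constant. Thus symmetry cannot be dropped from Proposition \ref{prop:main}.\qed
\end{remark}

\begin{remark}[Correlated estimates]
Let the estimates be Gaussian with a known correlation matrix whose eigenvalues lie in $[\underline\lambda,\overline\lambda]$. Adding independent noise turns them into independent estimates with variances $\overline\lambda\sigma_j^2/N$. In the same way, the competitor's data can be generated from independent estimates with variances $\underline\lambda\sigma_j^2/N'$. Part 1 of Proposition \ref{prop:main} therefore holds with $C_*$ multiplied by $\overline\lambda/\underline\lambda$, for every level-$\alpha$ competitor, with its power averaged over permutations of $\mu$.\qed
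\end{remark}

\begin{remark}[A shared control group]
Suppose the $\sigma_j$ are equal and all estimates contain an additional common error $\mathcal N(0,\sigma_0^2/N)$. Then no condition number is needed. Subtract $z\sigma_0/\sqrt N$ from every estimate and condition on the common error. Except with probability $2\Phi(-z)$, all means are lowered by the same amount, between $0$ and $2z\sigma_0/\sqrt N$. This shift preserves $H_\theta$. It changes the competitor's power by at most $z\sqrt{N'/N}$, since the competitor's own common error has variance $\sigma_0^2/N'$. Propositions \ref{prop:valid} and \ref{prop:main} follow with different constants, still free of $K$.\qed
\end{remark}

\section{The Cost of the Maximum and QLR Tests}\label{sec:cost}

With independent estimates, the least-favorable maximum and QLR tests reject for large values of $\max_jt_j$ and $\sum_j(t_j)_+^2$, where the $t_j$ are the $t$-statistics. Both are nondecreasing in every $t_j$, and so is any test that rejects when either of them is large.

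\begin{proposition}[Polynomial Loss]\label{prop:loss}
Let Assumption \ref{ass:gauss} hold with $K$ even and $\sigma_j=1$. Let half of the $W_j$ equal $\theta+r$ and half equal $\theta-3r$, for some $r>0$.
\begin{enumerate}
\item If $Nr^2\ge C_{\alpha,\beta}K^{-1/3}$, then $P(\LCB>\theta)\ge1-\beta$.
\item If $N'r^2\le1/(100\log K)$, every symmetric nondecreasing level-$\alpha$ test has power at most $\alpha+C/\sqrt{\log K}$.
\end{enumerate}
Here $C_{\alpha,\beta}$ depends only on $\alpha$ and $\beta$.
\end{proposition}

The moment-selection band of PS has the same defect. It uses the maximum statistic and retains every inequality with $t_j>0$. In the regime of part 2, at least $K/3$ inequalities are retained with probability tending to one. On that event the test rejects only if a least-favorable maximum test of level $1-(1-\alpha)^3$ rejects. Its power is therefore at most $3\alpha+o(1)$, whatever the selection threshold.

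At the threshold in part 1, all welfare levels lie within a vanishing fraction of a standard error of each other, so the good policies cannot be identified. Our statistic uses a linear $q_a$ that vanishes at the welfare level of the bad policies. This gives the bad policies zero weight in expectation without selecting among them.

\section{Unrestricted Policy Classes}\label{sec:gain}

We now construct an LCB for the welfare gain $\sum_j(W_j)_+$ in the stratified experiment, with equal scales $s_j=s$. Let $X_{jk}=\widehat W_{jk}/s$, $\eta=\min(\alpha,\beta)/3$ and $L=\sqrt{2\log(2K/\eta)}+2/\sqrt\eta$. The first fold selects the cells that clearly benefit and those that are ambiguous:
\[
S_+=\{j:X_{j1}>2L\},\qquad S=\{j:|X_{j1}|\le2L\}.
\]
Let $\mathcal A$ be the set of positive measures $A$ on $[-1,1]$ with mass $|S|$ such that
\begin{equation}\label{eq:ball}
\sum_{k\ge1}\frac1{k!}\Big(\int y^k\,dA-(3L)^{-k}\sum_{j\in S}H_k(X_{j2})\Big)^2\le\frac{15|S|}{\eta}.
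\end{equation}
The band is given by a convex program, with $\inf\varnothing=0$:
\[
\LCB_{\rm gain}=s\Big(\sum_{j\in S_+}X_{j2}-\sqrt{|S_+|/\eta}+3L\inf_{A\in\mathcal A}\int y_+\,dA\Big).
\]

\begin{proposition}[Dominance for the Welfare Gain]\label{prop:gain}
Under Assumption \ref{ass:gauss}, $\LCB_{\rm gain}\le\sum_j(W_j)_+$ with probability at least $1-\alpha$. Let $LCB'$ be any symmetric function of estimates with sample size $N'$ that has this coverage for all $W$. If $P(LCB'\ge\theta)>\alpha+\epsilon$ and $N\ge C_{\alpha,\beta}\,\epsilon^{-2}N'\log(2K)$, then $P(\LCB_{\rm gain}\ge\theta)\ge1-\beta$.
\end{proposition}

We do not know whether the logarithm is needed here. For the hypothesis of zero gain, Proposition \ref{prop:main} removes it.

\section{Conclusion}\label{sec:concl}

We characterized, up to a constant factor in the sample size, the power that symmetric tests of independent moment inequalities can attain at each DGP. One test attains this benchmark everywhere, while the standard tests can miss it by a polynomial factor. Sharp constants, and a benchmark suited to strongly correlated policies, remain open.

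\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acharya, J., H. Das, A. Jafarpour, A. Orlitsky and S. Pan (2011). Competitive closeness testing. \emph{Conference on Learning Theory}.

Blanchard, G., A. Carpentier and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electronic Journal of Statistics} 12.

Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Cai, T. T. and Y. Wu (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Transactions on Information Theory} 60.

Canay, I. A. and A. M. Shaikh (2017). Practical and theoretical advances in inference for partially identified models. \emph{Advances in Economics and Econometrics} 2.

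Andrews, D. W. K. and G. Soares (2010). Inference for parameters defined by moment inequalities using generalized moment selection. \emph{Econometrica} 78.

Chernozhukov, V., D. Chetverikov and K. Kato (2019). Inference on causal and structural parameters using many moment inequalities. \emph{Review of Economic Studies} 86.

Cox, G. and X. Shi (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Review of Economic Studies} 90.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics} 32.

Elliott, G., U. K. M\"uller and M. W. Watson (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv preprint.

Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

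Kock, A. B. and D. Preinerstorfer (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. \emph{Bernoulli} 29.

Kontoyiannis, I., P. Harremo\"es and O. Johnson (2005). Entropy and the law of small numbers. \emph{IEEE Transactions on Information Theory} 51.

Lasserre, J. B. (2011). Bounding the support of a measure from its marginal moments. \emph{Proceedings of the American Mathematical Society} 139.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. \emph{Annals of Statistics} 17.

Luedtke, A. and M. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44.

Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

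Ponomarev, K. and V. Semenova (2024). On the lower confidence band for the optimal welfare in policy learning. arXiv:2410.07443.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Second Berkeley Symposium on Mathematical Statistics and Probability}.

Romano, J. P., A. M. Shaikh and M. Wolf (2014). A practical two-step method for testing moment inequalities. \emph{Econometrica} 82.

Whitehouse, J., Q. Chen, M. Austern and V. Syrgkanis (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48.\par}

\appendix

\section{Proofs for Section \ref{sec:main}}

\subsection{Auxiliary Statements}

Since $H_k(x)=\E(x+i\xi)^k$ for $\xi\sim\mathcal N(0,1)$, Jensen's inequality gives
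\begin{equation}\label{eq:herm}
\sum_{k\ge0}t^kH_k(x)^2/k!\le\E e^{t(x^2+\xi^2)}\le\sqrt2\,e^{tx^2},\qquad0\le t\le1/4 .
\end{equation}
Let $\mathcal F$ be the Hilbert space of functions $f(u)=\sum_ka_ku^k/\sqrt{k!}$ with real $a\in\ell_2$ and $\|f\|=\|a\|$. They are entire, and $|f(z)|\le\|f\|e^{|z|^2/2}$. We identify a compactly supported signed measure $\nu$ with the function $u\mapsto\int e^{uv}d\nu(v)$ in $\mathcal F$. Then
\[
\langle f,\nu\rangle=\int f\,d\nu,\qquad\|\nu\|^2=\sum_{k\ge0}\frac1{k!}\Big(\int u^kd\nu\Big)^2,
\]
and a unit mass at $u$ has squared norm $e^{u^2}$.

The first lemma shows that a function separating a measure from the null may be taken to have the sign of the excess welfare.

\begin{lemma}[Separation by lotteries]\label{lem:tp}
Let $A$ be a finitely supported positive measure with an atom in $(\tau,\infty)$. Then
\[
\inf_{A_0}\|A-A_0\|\le\sup\Big\{\int f\,dA:\ f\in\mathcal F,\ \|f\|\le1,\ (u-\tau)f(u)\ge0\text{ for all }u\in\R\Big\},
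\]
where $A_0$ ranges over finitely supported positive measures on $(-\infty,\tau]$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Projection).} Let $U\subset(-\infty,\tau]$ be a finite set containing all atoms of $A$ in that half-line. Let $A_U$ be the projection of $A$ on the cone of positive measures on $U$, and let $f_U\in\mathcal F$ represent $A-A_U$. The first-order conditions give $f_U\le0$ on $U$ and $f_U=0$ at the atoms of $A_U$. Hence $\int f_U\,dA=\|f_U\|^2$.

\textbf{Step 2 (Sign to the right of $\tau$).} Group the consecutive atoms of $A-A_U$ that have the same sign. The last group is positive and contains all atoms above $\tau$. Thus $A-A_U=\sum_{k=0}^m(-1)^{m-k}\nu_k$ for nonzero positive measures $\nu_k$ with strictly ordered supports.

Suppose $f_U(u_m)\le0$ at some $u_m>\tau$. For $i<m$ choose an atom $u_i$ of $\nu_i$; it belongs to $U$. If $m-i$ is odd, $u_i$ is an atom of $A_U$ and $f_U(u_i)=0$. If $m-i$ is even, $f_U(u_i)\le0$. So $(-1)^{m-i}f_U(u_i)\le0$ for all $i\le m$.

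Let $M_{ik}=\int e^{u_iv}d\nu_k(v)$. The kernel $e^{uv}$ is strictly totally positive, meaning that $\det(e^{u_iv_k})>0$ for all increasing sequences $(u_i)$ and $(v_k)$ (Karlin, 1968). By multilinearity all minors of $M$ are positive, so $(M^{-1})_{mi}$ has sign $(-1)^{m-i}$. Since $f_U(u_i)=\sum_kM_{ik}(-1)^{m-k}$, we obtain $1=\sum_i(M^{-1})_{mi}f_U(u_i)\le0$, a contradiction. Therefore $f_U>0$ on $(\tau,\infty)$.

\textbf{Step 3 (Limit).} Let $U$ increase to a dense subset of $(-\infty,\tau]$. Projections on increasing closed convex sets converge, so $f_U$ converges in norm, and pointwise, to some $f$. We have $(u-\tau)f(u)\ge0$ and $\int f\,dA=\|f\|^2$, and the infimum in the statement is at most $\|f\|$. Either $f=0$, or $f/\|f\|$ shows that the supremum is at least $\|f\|$.
\end{proof}

The second lemma is an analog for order two of the Fej\'er--Riesz factorization. Its first step is a quantitative form of the argument for Lindel\"of's theorem (Boas, 1954).

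\begin{lemma}[Square roots]\label{lem:sos}
There is a numerical constant $C_1$ with the following property. If $g$ is entire, nonnegative on $\R$, and $|g(z)|\le e^{|z|^2}$, then $g=|q|^2$ on $\R$ for an entire $q$ with $|q(z)|\le C_1e^{C_1|z|^2}$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $g$ be entire and nonnegative on $\R$, with $g(0)\ge e^{-D}$ and $|g(z)|\le e^{D(1+|z|^2)}$ for some $D\ge1$. We construct $q$ with $|q(z)|\le e^{CD(1+|z|^2)}$.

Real zeros of $g$ have even multiplicity, so all zeros can be listed in pairs $z_i,\bar z_i$ in order of modulus. By Jensen's formula,
\begin{equation}\label{eq:jensen}
\sum_i\big(\log(r/|z_i|)\big)_+\le CDr^2,\qquad\#\{i:|z_i|\le r\}\le CDr^2,\qquad r\ge1 .
\end{equation}
Exchanging $z_i$ and $\bar z_i$ reverses the sign of $\operatorname{Im}z_i^{-2}$. Among the zeros with $|z_i|>1$, choose the representatives successively so that all partial sums of $\operatorname{Im}z_i^{-2}$ lie in $[-1,1]$. For $r\ge1/2$ let
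\[
\Pi_r(z)=\prod_{|z_i|\le2r}\Big(1-\frac z{z_i}\Big)\prod_{|z_i|>2r}\Big(1-\frac z{z_i}\Big)\exp\Big(\frac z{z_i}+\frac{z^2}{2z_i^2}\Big).
\]
By Hadamard's factorization theorem there are real $b,d$ such that $q(z)=\sqrt{g(0)}\,e^{bz+dz^2}\Pi_{1/2}(z)$ satisfies $g(z)=q(z)\overline{q(\bar z)}$.

Fix $r\ge1$ and write $q=\sqrt{g(0)}\,e^{b_rz+d_rz^2}\Pi_r$, where
\[
b_r=b+\sum_{1<|z_i|\le2r}z_i^{-1},\qquad d_r=d+\tfrac12\sum_{1<|z_i|\le2r}z_i^{-2}.
\]
By \eqref{eq:jensen} and the choice of representatives, $|\operatorname{Im}b_r|\le CDr$ and $|\operatorname{Im}d_r|\le1$. On the circle $|z|=r$,
\[
\log|\Pi_r(z)|\le\sum_{|z_i|\le2r}\log\frac{3r}{|z_i|}+\sum_{|z_i|>2r}\frac{r^3}{|z_i|^3}\le CDr^2 .
\]
To bound the real parts, use the identity
\[
2\operatorname{Re}b_r\operatorname{Re}z+2\operatorname{Re}d_r\operatorname{Re}z^2=\log|g(z)/g(0)|-\log|\Pi_r(z)|-\log|\Pi_r(\bar z)| .
\]
On the circle, each of the three logarithms is at most $CDr^2$ and has nonnegative mean. Each therefore has mean absolute value at most $CDr^2$. Taking Fourier coefficients gives $r|\operatorname{Re}b_r|+r^2|\operatorname{Re}d_r|\le CDr^2$. Thus $\log|q|\le CDr^2$ on the circle. The maximum principle covers $|z|<1$.

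\textbf{Step 2.} Now let $g\not\equiv0$ be as in the statement. Let $r_0$ be the smallest $r\ge1$ with $\max_{[-r,r]}g\ge e^{-r^2}$, and let $x_0$ maximize $g$ on $[-r_0,r_0]$. Applying Step 1 to $g(x_0+r_0z)$ with $D=2r_0^2$ gives a root $q$ with $\log|q(z)|\le C(r_0^2+|z|^2)$. This suffices if $r_0=1$.

If $r_0>1$, then $\log|q|\le-r_0^2/2$ on $[-r_0,r_0]$, while $\log|q|\le Cr_0^2$ on $|z|=r_0$. In each half-disc, the harmonic measure of the arc tends to zero as $|z|/r_0\to0$. Since $\log|q|$ is subharmonic, $|q|\le1$ on $|z|\le c_1r_0$ for a numerical $c_1>0$. For all other $z$ we have $r_0^2\le|z|^2/c_1^2$, and the claim follows.
\end{proof}

The third lemma turns closeness of moments into indistinguishability. Step 2 adapts the entropy method of Kontoyiannis, Harremo\"es and Johnson (2005) to permutations.

\begin{lemma}[Hidden labels]\label{lem:perm}
Let $y\in\R^m$ have empirical distribution $P$, and put $D=\int e^{2u^2}dP$. Let $P_0$ be a finitely supported probability measure and let $\delta>0$. Let $\pi$ be a uniform permutation, $Y\sim P_0^m$ and $Z\sim\mathcal N(0,I_m)$, all independent. The total variation distance between the laws of $\delta\,\pi y+Z$ and $\delta Y+Z$ is at most
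\[
C\delta\big(\sqrt D+\sqrt m\,\|P-P_0\|\big).
\]
\end{lemma}

\begin{proof}
We may assume $\delta\sqrt D\le1/2$. Let $p_j=\varphi(\cdot-\delta y_j)$, $\bar p=m^{-1}\sum_jp_j$ and $\|f\|_*^2=\int f^2/\bar p$.

\textbf{Step 1 (I.i.d.\ samples).} At least half of the $\delta y_j$ lie in $[-1,1]$, so $\bar p(x)\ge\varphi(x)e^{-|x|}/C$. For a signed measure $\nu$ of total mass zero,
\[
p_\nu(x):=\int\varphi(x-\delta u)\,d\nu(u)=\varphi(x)\sum_{k\ge1}\frac{\delta^kH_k(x)}{k!}\int u^kd\nu .
\]
The Cauchy--Schwarz inequality and \eqref{eq:herm} give $p_\nu^2\le C\delta^2\|\nu\|^2\varphi^2e^{x^2/4}$. Hence
\begin{equation}\label{eq:chi}
\|p_\nu\|_*^2\le C\delta^2\|\nu\|^2 .
\end{equation}
Take $\nu=P_0-P$. Since $KL\le\chi^2$, Pinsker's inequality shows that the law of $\delta Y+Z$ is within $C\delta\sqrt m\|P-P_0\|$ of the product law $\bar p^{\,m}$.

\textbf{Step 2 (Permuted samples).} Let $X=\delta\,\pi y+Z$. Subadditivity of entropy states that the divergence of a law from a product law is at most the sum of the expected divergences of its full conditionals (Boucheron, Lugosi and Massart, 2013, Chapter 4). By exchangeability,
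\begin{equation}\label{eq:tens}
KL\big(\mathrm{law}(X)\,\|\,\bar p^{\,m}\big)\le m\,\E\,KL\big(\mathrm{law}(X_m\mid X_1,\dots,X_{m-1})\,\|\,\bar p\big).
\end{equation}
On $[-\frac12,\frac12]$ we have $p_j\ge\omega_j:=\varphi(\delta|y_j|+\frac12)\ge e^{-y_j^2}/C$. So a draw from $p_j$ can be generated as a \emph{blank}, uniform on that interval, with probability $\omega_j$, and from a residual law otherwise. Reveal which of $X_1,\dots,X_{m-1}$ are blank, together with the labels $j$ of those that are not. By convexity, this can only increase the right side of \eqref{eq:tens}.

Let $I_j$ indicate that label $j$ is unrevealed. Let $\mathbb Q$ be the law under which the $I_j$ are independent Bernoulli$(\omega_j)$. The probability that the indicators equal $I$ and $X_m$ has label $j$ is $\mathbb Q(I)I_j/(m\omega_j)$. Given $I$, the other revealed variables carry no information on that label. Put
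\[
d_j=p_j-\bar p,\qquad\zeta=\frac1m\sum_j\frac{I_j}{\omega_j},\qquad F=\frac1m\sum_j\frac{I_j}{\omega_j}d_j .
\]
Then $I$ has density $\zeta$ with respect to $\mathbb Q$, and the conditional density of $X_m$ is $\bar p+F/\zeta$. The right side of \eqref{eq:tens} is thus at most $m\,\E_{\mathbb Q}[\|F\|_*^2/\zeta]$, with $0/0=0$.

Under $\mathbb Q$, $F$ has mean zero and $\zeta$ has mean one. On $\{\zeta\ge1/2\}$ we use $\E_{\mathbb Q}\|F\|_*^2\le m^{-2}\sum_j\|d_j\|_*^2/\omega_j$. On $\{\zeta<1/2\}$ we use $\|F\|_*^2/\zeta\le m^{-1}\sum_jI_j\|d_j\|_*^2/\omega_j$, together with
\[
\mathbb Q(\zeta<1/2\mid I_j=1)\le\mathbb Q(\zeta<1/2)\le4m^{-2}\textstyle\sum_i\omega_i^{-1}.
\]
It follows that
\[
KL\big(\mathrm{law}(X)\,\|\,\bar p^{\,m}\big)\le\frac2m\sum_j\frac{\|d_j\|_*^2}{\omega_j}+4\Big(\frac1m\sum_j\|d_j\|_*^2\Big)\Big(\frac1m\sum_j\frac1{\omega_j}\Big).
\]
By \eqref{eq:chi}, $\|d_j\|_*^2\le C\delta^2(e^{y_j^2}+\int e^{u^2}dP)$. The right side is therefore at most $C\delta^2D$, and Pinsker's inequality completes the proof.
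\end{proof}

\subsection{Proof of Proposition \ref{prop:valid}}

\textbf{Step 1 (Moments).} Assumption \ref{ass:sub} implies $\E\xi=0$, $\E\xi^2\le1$ and $\E e^{\xi^2/4}\le\sqrt2$. For $X=u+\xi$,
\begin{equation}\label{eq:elem}
X_-^2\ge u_-^2/2-\xi^2,\qquad X^2\le2u^2+2\xi^2 .
\end{equation}
We have $\Phi(x)+\varphi(x)\le2e^{-x_-^2/2}$, so $\E(\Phi+\varphi)^2(X)\le Ce^{-u_-^2/8}$. By \eqref{eq:herm} and $H_k'=kH_{k-1}$, we also have $\|h(x)\|^2+\|h'(x)\|^2\le2e^{2\rho x^2}$.

Let $\psi_j=\Phi(X_{j1})X_{j2}\,h(X_{j3})\otimes h(X_{j4})$, with the Hilbert--Schmidt norm, and let a dot denote differentiation in $\theta$. Independence of the folds gives
\begin{equation}\label{eq:psi}
\E\|\psi_j\|^2+s_j^2\,\E\|\dot\psi_j\|^2\le C(1+\mu_j^2)e^{8\rho\mu_j^2-(\mu_j)_-^2/8}\le Ce^{\mu_j|\mu_j|/16}.
\end{equation}
The function $r(x)=\Phi(x)e^{x^2/8}$ satisfies $r+|r'|\le Ce^{x|x|/4}$. For $u\le0$ we have $X|X|\le\xi^2-u^2/2$, so
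\begin{equation}\label{eq:r}
\E(r+|r'|)(X_{j1})\le Ce^{-\mu_j^2/8}\quad\text{when }\mu_j\le0 .
\end{equation}
Finally, let $v_j=e^{-\rho(X_{j5})_-^2}\in[0,1]$. For $t\in(0,1)$ we have $t^{v_j}\le1-(1-t)v_j$, and Jensen's inequality gives $\E v_j\ge e^{-\rho(1+\mu_j^2)}$. Hence
\begin{equation}\label{eq:inv}
\E\,\widehat n^{-1}=\int_0^1\prod_j\E t^{v_j}\,dt\le\frac1{\sum_j\E v_j}\le\frac C{\sum_je^{-\rho\mu_j^2}} .
\end{equation}

\textbf{Step 2 (Fixed $\theta$).} Let $\theta\ge W^*$ and $M=\sum_j(\psi_j-\E\psi_j)$. The expectation in \eqref{eq:lottery} is nonpositive for every $a$, so $\widehat\Lambda\le\|M\|$. The $\psi_j$ are independent, and $\widehat n$ is independent of $(M,\widehat R)$. Thus \eqref{eq:psi}--\eqref{eq:inv} give $\E T(\theta)\le C$. Markov's inequality proves part 1.

\textbf{Step 3 (All $\theta\ge W^*$).} Both $M$ and $\widehat R$ vanish as $\theta\to\infty$, and $\widehat n$ is nonincreasing in $\theta$. Therefore
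\[
\sup_{\theta\ge W^*}T(\theta)\le\int_{W^*}^\infty\bigg(\frac{\|\dot M(\theta)\|}{\sqrt{\widehat n(\theta)}}+\frac{|\partial_\theta\widehat R(\theta)|}{\widehat n(\theta)}\bigg)d\theta .
\]
At $\theta=W^*+t$ we have $\mu_j\le-t/s_j$. A ratio of sums is at most the largest ratio of their terms, so \eqref{eq:psi}--\eqref{eq:inv} bound the expected integrand by
\[
C\max_js_j^{-1}e^{-t^2/(40s_j^2)}\le C\min\Big\{\frac1{\min_js_j},\ \frac1t,\ \frac{\max_js_j}{t^2}\Big\}.
\]
The integral over $t>0$ is at most $C\ell$. Markov's inequality proves part 2.\qed

\subsection{Proof of Proposition \ref{prop:env}: Power of the Test}

By \eqref{eq:elem}, $\E\widehat n\le2n$, so $\widehat n\le4n/\beta$ with probability at least $1-\beta/2$. Let $B=C_2(1+c)/\beta^3$ for a large numerical $C_2$.

\textbf{Step 1 ($R\ge Bn$).} For $\mu_j>0$ we have $r(X_{j1})\ge U_je^{\mu_j^2/16}$, where $U_j=\Phi(\xi_{j1})e^{-\xi_{j1}^2/8}$. So $\widehat R/R$ is at least a weighted average of the $U_j$. By convexity, $\E(\widehat R/R)^{-1/2}\le\E U_1^{-1/2}<\infty$. Thus $\widehat R\ge\beta^2R/C$ with probability at least $1-\beta/2$. On both events, $T\ge\beta^3B/C>c$.

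\textbf{Step 2 ($R<Bn$).} Under normality, $\E\Phi(X_{j1})=\Phi(\mu_j/\sqrt2)$ and $\E\langle a,h(X_{j3})\rangle=q_a(\mu_j)$. Choose $a$ for which the sum in \eqref{eq:lam} has mean at least $\Lambda/2$. By \eqref{eq:psi}, its variance is at most $C(n+R)$. By Chebyshev's inequality, with probability at least $1-\beta$,
\[
T\ge\frac{\sqrt\beta}2\Big(\frac{\Gamma-B}2-\sqrt{C(1+B)/\beta}\Big).
\]
This exceeds $c$ when $\Gamma$ is a large enough numerical multiple of $B$.\qed

\subsection{Proof of Proposition \ref{prop:env}: Power of Any Test}

We may assume that some $\mu_j$ is positive. Let $B=1+\Gamma$. Fix a numerical $\gamma>0$ with $16\gamma\le\rho$ and $4C_1\gamma\le\rho$.

\textbf{Step 1 (A center).} Let $k_+$ be the number of positive $\mu_j$, and let $k_i$ be the number in $(-i-1,-i]$, for $i=0,1,\dots$. Then
\[
n\le2k_++\sum_ik_ie^{-\rho i^2/2}\le C\max\Big\{k_+,\ \max_ik_ie^{-\rho i^2/4}\Big\}.
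\]
Let $J$ be the set of indices in the group attaining the maximum. Put $b=0$ if this is the positive group and $b=i$ otherwise. Then
\begin{equation}\label{eq:mask}
n\,e^{\rho b^2/4}\le C|J| .
\end{equation}
Let $p_j=1$ if $\mu_j>0$ or $j\in J$. For all other $j$, let $p_j=2\Phi(\mu_j/\sqrt2)\le e^{-\mu_j^2/4}$. Put $y_j=\sqrt\gamma(\mu_j+b)$ and $\tau=\sqrt\gamma\,b$, and let $A$ place mass $p_j$ at each $y_j$. We have $2y_j^2\le\rho(\mu_j^2+b^2)/4$ for all $j$, and $|y_j|\le1$ for the nonpositive members of $J$. By \eqref{eq:mask},
\begin{equation}\label{eq:subg}
\int e^{2u^2}dA\le C|J|+e^{\rho b^2/4}(R+n)\le CB|J| .
\end{equation}

\textbf{Step 2 (A nearby null measure).} Let $f\in\mathcal F$ satisfy $\|f\|\le1$ and $(u-\tau)f(u)\ge0$. Then $g(z)=f(\tau+\sqrt\gamma z)/z$ is entire and nonnegative on $\R$. Using the maximum principle on the unit disc, $|g(z)|\le2e^{\gamma b^2+\gamma|z|^2}$. After rescaling, Lemma \ref{lem:sos} gives $g=|q|^2$ on $\R$ with $|q(z)|^2\le Ce^{\gamma b^2+\rho|z|^2/2}$. Write $q=q_a+iq_{a'}$ with real sequences $a,a'$. Then $g=q_a^2+q_{a'}^2$ on $\R$, and integration over the complex plane gives
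\[
\|a\|^2+\|a'\|^2=\frac{\int|q(z)|^2e^{-\rho|z|^2}}{\int e^{-\rho|z|^2}}\le Ce^{\gamma b^2}.
\]
We have $p_j\le2\Phi(\mu_j/\sqrt2)$ when $\mu_j>0$, and the reverse inequality when $\mu_j\le0$. Since $g\ge0$,
\[
\int f\,dA=\sum_jp_j\mu_jg(\mu_j)\le2\sum_j\Phi(\mu_j/\sqrt2)\mu_jg(\mu_j)\le C\Lambda e^{\gamma b^2}\le CB\sqrt{|J|},
\]
where the last step uses $\Lambda\le B\sqrt n$ and \eqref{eq:mask}. By Lemma \ref{lem:tp}, there is a finitely supported positive measure $A_0$ on $(-\infty,\tau]$ with $\|A-A_0\|\le CB\sqrt{|J|}$.

\textbf{Step 3 (A subset of inequalities).} Include each $j$ in a set $S$ independently with probability $p_j$, and let $A_S$ place unit mass at $y_j$ for each $j\in S$. By \eqref{eq:subg}, the expectation of $\|A_S-A\|^2+\int e^{2u^2}dA_S$ is at most $CB|J|$. Fix a realization of $S$ that satisfies this bound and contains every $j$ with $p_j=1$.

Let $m=|S|\ge|J|$, $P=A_S/m$ and $Q=A_0/m$. Then $\int e^{2u^2}dP\le CB$, $\|P\|\le C\sqrt B$ and $\|P-Q\|\le CB/\sqrt m$. The mass of $Q$ differs from one by at most $\|P-Q\|$. If it is below one, add the missing mass at $0\le\tau$, which reduces $\|P-Q\|$. Otherwise divide $Q$ by its mass, which multiplies the distance by at most $1+\|P\|$. In both cases we obtain a probability measure $P_0$ on $(-\infty,\tau]$ with
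\[
\sqrt m\,\|P-P_0\|\le CB^{3/2}.
\]

\textbf{Step 4 (Conclusion).} Let $\bar\phi$ be the average of $\phi$ over permutations of its arguments. It is symmetric and has level $\alpha$, and we must bound $\E\bar\phi(\delta\mu+Z)$. This expectation is unchanged when the coordinates of $\mu$ in $S$ are permuted at random.

Define a random vector $\nu$ by $\nu_j=\mu_j$ for $j\notin S$ and $\nu_j=Y_j/\sqrt\gamma-b$ for $j\in S$, where the $Y_j$ are i.i.d.\ from $P_0$. Since $S$ contains all positive coordinates, $\nu\le0$. Hence $\E\bar\phi(\delta\nu+Z)\le\alpha$. Lemma \ref{lem:perm}, applied with $\delta/\sqrt\gamma$ in place of $\delta$, shows that the two expectations differ by at most $C\delta B^{3/2}$.\qed

\subsection{Proof of Proposition \ref{prop:main}}

If a symmetric level-$\alpha$ test has power above $\alpha+\epsilon$, part 2 of Proposition \ref{prop:env} gives $(1+\Gamma)^3>\epsilon^2N/(CN')$. Under the stated bounds on $N/N'$, part 1 of that proposition then applies with $c=C_0/\alpha$ and $c=C_0\ell/\alpha$, respectively. This proves part 1.

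It also shows that $P(\LCB\ge\theta)\ge1-\beta$ for every $\theta$ with $P(LCB'>\theta)>\alpha+\epsilon$. Let $\theta_0$ be the supremum of these $\theta$. By continuity of probability, $P(\LCB\ge\theta_0)\ge1-\beta$ and $P(LCB'>\theta_0)\le\alpha+\epsilon$. A union bound proves part 2.\qed

\section{Proofs for Sections \ref{sec:cost}--\ref{sec:gain}}

\subsection{Proof of Proposition \ref{prop:loss}}

\textbf{Part 1.} The $\mu_j$ equal $t$ or $-3t$, with $t=r\sqrt{N/5}$. The function $q_a(u)=(u+3t)/\sqrt{9t^2+1/\rho}$ has $\|a\|=1$. Hence $\Lambda\ge4Kt^3/(9t^2+200)$, while $n\le2K$. So $\Gamma\ge\sqrt K\min(t,t^3)/C$. The claim follows from Proposition \ref{prop:env} and the continuity of $T$.

\textbf{Part 2.} Now let $t=r\sqrt{N'}$. Apply Lemma \ref{lem:perm} with $y_j\in\{1,-3\}$ and $P_0=P$. The power changes by at most $Ct$ if the $t$-statistics are replaced by i.i.d.\ draws from $\bar p=\frac12\varphi(\cdot-t)+\frac12\varphi(\cdot+3t)$.

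The ratio $\bar p/\varphi$ is nonincreasing where $4tx+4t^2\le\log3$. Since $t^2<0.02$, this includes all $x\le x_0=1/(4t)$. Conditional on being at most $x_0$, a draw from $\bar p$ is therefore stochastically smaller than $\mathcal N(0,1)$. So, conditional on all $K$ draws being at most $x_0$, a nondecreasing test rejects with probability at most $\alpha$. Some draw exceeds $x_0$ with probability at most $Ke^{-(x_0-t)^2/2}\le CK^{-2}$.\qed

\subsection{Proof of Proposition \ref{prop:gain}}

Let $\mu_j=W_j/s$, and let $A_S$ place unit mass at $y_j=\mu_j/(3L)$ for each $j\in S$.

\textbf{Step 1 (Coverage).} With probability at least $1-\eta$, $\max_j|\xi_{j1}|\le L$. In that case $\mu_j>L$ on $S_+$, $|y_j|\le1$ on $S$, and $\mu_j<0$ elsewhere. Condition on such a first fold. For $j\in S$, \eqref{eq:herm} and \eqref{eq:elem} give
\[
\sum_k(3L)^{-2k}\,\E H_k(X_{j2})^2/k!\le2e^2<15 .
\]
By unbiasedness and Markov's inequality, $A_S\in\mathcal A$ with probability at least $1-\eta$. With the same probability, $|\sum_{j\in S_+}\xi_{j2}|\le\sqrt{|S_+|/\eta}$. On the intersection $\mathcal E$ of these three events the band covers, and $P(\mathcal E)\ge1-3\eta$.

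\textbf{Step 2 (A null vector).} Suppose $P(\LCB_{\rm gain}<\theta)>\beta$. Fix a realization in $\mathcal E$ with $\LCB_{\rm gain}<\theta$, and choose $A\in\mathcal A$ for which the expression defining the band is still below $\theta$. Let $m=|S|$ and $\tilde y_i=\inf\{y:A([-1,y])>i-1\}$ for $i=1,\dots,m$. Let $\tilde A$ place unit mass at each $\tilde y_i$.

The distribution function of $\tilde A$ exceeds that of $A$ by an amount in $[0,1]$. Hence $\int y_+d\tilde A\le\int y_+dA$, and integration by parts gives $\|\tilde A-A\|\le C$. Both $A$ and $A_S$ satisfy \eqref{eq:ball}, so $\|\tilde A-A_S\|\le C\sqrt{m/\eta}$.

Let $\nu$ equal $3L\tilde y$ on $S$, equal $\mu_j-2/\sqrt{\eta|S_+|}\ge0$ on $S_+$, and equal $\mu_j$ elsewhere. Then $s\sum_j(\nu_j)_+<\theta$. So $P(LCB'\ge\theta)\le\alpha$ when $W=s\nu$.

\textbf{Step 3 (Comparison).} Since $LCB'$ is symmetric, we may permute the coordinates in $S$ at random under both $\mu$ and $\nu$. If $S$ is nonempty, apply Lemma \ref{lem:perm} to $y$ and to $\tilde y$, each time with $P_0=\tilde A/m$ and with $3L\delta$ in place of $\delta$. The two laws on $S$ are then within $CL\delta/\sqrt\eta$ in total variation. The Gaussian shift on $S_+$ adds at most $\delta/\sqrt\eta$. Under the true $W$, therefore,
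\[
P(LCB'\ge\theta)\le\alpha+CL\sqrt{N'/(\eta N)} .
\]
For a large enough $C_{\alpha,\beta}$ the right side is at most $\alpha+\epsilon$, contrary to the hypothesis.\qed

\end{document}
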